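# The Sharp Continuity Requirement for a Tseng-Type Algorithm with Two Self-Adaptive Step-Sizes in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Liou solve a split problem with two Lipschitz pseudomonotone operators by a Tseng-type algorithm in which each operator has its own self-adaptive step-size. We determine which pairs of moduli of continuity can replace the two Lipschitz conditions in Euclidean spaces. For continuous operators of linear growth and a consistent problem, the algorithm converges as soon as one of the two operators is locally Lipschitz. In contrast, for every non-Lipschitz modulus and all admissible parameters, there are two monotone operators on $\mathbb R^3$ with that modulus and a bounded run that stays away from the unique solution. For an explicit Hölder continuous pair on $\mathbb R^5$, this happens on an open set of initial points. With one shared step-size, neither Lipschitz condition is needed.

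**Keywords:** split problem; variational inequality; self-adaptive step-size; modulus of continuity; counterexample

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to H$. The variational inequality asks for $p\in C$ such that
$$\langle f(p),x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1}$$
Its solution set is written $\mathrm{Sol}(C,f)$.

The algorithms of Korpelevich [2] and Tseng [3] for (1) use a Lipschitz constant of $f$. A popular substitute is to lower the step-size whenever the latest difference quotient of $f$ is too large [4,5]. No Lipschitz constant appears in this rule, so one may ask whether one has to exist.

For a single inequality, much is known without global Lipschitz continuity. One can use a line search [6,7], adaptive methods for locally Lipschitz operators [8,9], or restarts [10]. Closest to the present work, Wang, Liu and Yang [11] analyse the self-adaptive Tseng algorithm for a uniformly continuous quasimonotone operator. A different method for a class of non-Lipschitz split problems is studied in [12].

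Extending the split variational inequality of Censor, Gibali and Reich [13], Zhu and Liou [1] consider the problem
$$x^*\in \mathrm{Fix}(S)\cap\mathrm{Sol}(C,f),\qquad Ax^*\in\mathrm{Fix}(T)\cap\mathrm{Sol}(Q,g). \tag{2}$$
They run one copy of the self-adaptive rule for $f$ and another for $g$. Their weak convergence theorem assumes that both operators are Lipschitz.

The single-operator theory suggests that both Lipschitz conditions can be removed. We show that, in Euclidean spaces and under linear growth, **either one can be removed (Theorem 1), but they cannot both be weakened to any non-Lipschitz modulus (Theorem 2)**. For Hölder operators, the failure can occur on an open set of initial points (Theorem 3). To our knowledge, this obstruction has not been observed before.

The mechanism is as follows. A small step-size is cut only when its own inequality is almost solved. Deep cuts hand control to the other operator, which drags the iterate to its own solution set and is cut in turn. We make this happen infinitely often, with almost no total progress towards the common solution.

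We borrow three ideas. The lifting in Lemma 5 is the homogenization of Andersen and Ye [14]. Defining an operator along the run is the resisting-oracle technique [15]. The local argument for Theorem 1(ii) is in the spirit of Aharoni and Censor [16]. No novelty is claimed for the single-operator case of Theorem 1.

## 2. Preliminaries

All spaces are Euclidean unless stated otherwise. We set $a/0=+\infty$ for $a\ge0$.

An operator $f$ is *pseudomonotone* on $C$ if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$ for $x,y\in C$. It has *linear growth* if $\|f(x)\|/(1+\|x\|)$ is bounded. An operator $S$ is *pseudocontractive* if $I-S$ is monotone. A Lipschitz operator on the whole space is monotone exactly when the symmetric part of its Jacobian is positive semidefinite almost everywhere.

A *modulus* is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Lipschitz* if $\psi(t)/t$ is bounded. Otherwise $\psi(t)/t\to\infty$ as $t\downarrow0$. We call $f$ *$\psi$-continuous* if, for some $K$,
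$$\|f(x)-f(y)\|\le K\psi(\|x-y\|)\quad\text{whenever }\|x-y\|\le1.$$
Such an operator has linear growth.

**Lemma 1** ([17])**.** *Let $S:C\to C$ be pseudocontractive and $L$-Lipschitz, and let $0<\beta\le\alpha\le1$. For $x\in C$ and $p\in\mathrm{Fix}(S)$, the point $v=(1-\beta)x+\beta S((1-\alpha)x+\alpha Sx)$ satisfies $\|v-x\|\le(1+L)\|x-Sx\|$ and*
$$\|v-p\|^2\le\|x-p\|^2-\alpha\beta(1-2\alpha-L^2\alpha^2)\|x-Sx\|^2.$$

**Lemma 2** (cf. [3,5])**.** *Let $h>0$, $\theta\in(0,1]$, $y=\mathrm{proj}_C[v-hf(v)]$ and $u=(1-\theta)v+\theta y+\theta h[f(v)-f(y)]$. For every $p\in C$,*
$$\|u-p\|^2\le\|v-p\|^2-\theta\big(\|v-y\|^2-h^2\|f(v)-f(y)\|^2\big)-2\theta h\langle f(y),y-p\rangle.$$

**Proof.** By convexity it suffices to take $\theta=1$. The left side minus the right side then equals $2\langle y-v+hf(v),y-p\rangle\le0$. □

**Lemma 3.** *Let $a_k,b_k\ge0$ and $\omega\in(0,1)$, and let $h_k>0$ satisfy $h_{k+1}=\min\{h_k,\omega a_k/b_k\}$. There is a summable sequence $e_k\ge0$ with*
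$$a_k^2-h_k^2b_k^2\ge(1-\omega)a_k^2-e_kb_k^2.$$
*If $a_k\to0$ and $b_k\to0$, then $\liminf a_k/h_k=0$.*

**Proof.** Put $e_k=h_k^2$ if $h_kb_k>\sqrt\omega\,a_k$, and $e_k=0$ otherwise. In the first case $h_{k+1}<\sqrt\omega\,h_k$, so $\sum e_k<\infty$. The last assertion is clear if $h_k$ is eventually constant. Otherwise $a_k/h_k<b_k/\omega$ infinitely often. □

## 3. Main Results

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Let $A:H_1\to H_2$ be linear, and let $\Gamma$ be the solution set of (2). The following is Algorithm 1 of [1].

**Algorithm 1.** Given $x^0\in C$ and $\gamma_0,\tau_0>0$, compute for $k\ge0$
$$\begin{aligned}
v^k&=(1-\beta_k)x^k+\beta_kS[(1-\alpha_k)x^k+\alpha_kSx^k],\\
y^k&=\mathrm{proj}_C[v^k-\gamma_kf(v^k)],\\
u^k&=(1-\vartheta)v^k+\vartheta y^k+\vartheta\gamma_k[f(v^k)-f(y^k)],\\
w^k&=\mathrm{proj}_Q[Au^k-\tau_kg(Au^k)],\\
t^k&=(1-\delta)Au^k+\delta w^k+\delta\tau_k[g(Au^k)-g(w^k)],\\
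q^k&=(1-\zeta_k)t^k+\zeta_kT[(1-\lambda_k)t^k+\lambda_kTt^k],\\
x^{k+1}&=\mathrm{proj}_C[u^k+\varepsilon A^*(q^k-Au^k)].
\end{aligned}$$
With $a_{1,k}=\|v^k-y^k\|$, $b_{1,k}=\|f(v^k)-f(y^k)\|$, $a_{2,k}=\|Au^k-w^k\|$ and $b_{2,k}=\|g(Au^k)-g(w^k)\|$, set
$$\gamma_{k+1}=\min\{\gamma_k,\omega a_{1,k}/b_{1,k}\},\qquad \tau_{k+1}=\min\{\tau_k,\mu a_{2,k}/b_{2,k}\}. \tag{3}$$

We assume the following throughout.

- (c1) $S:C\to C$ and $T:H_2\to H_2$ are pseudocontractive, with Lipschitz constants $L_1$ and $L_2$.
- (c2) $f:H_1\to H_1$ and $g:H_2\to H_2$ are continuous, have linear growth, and are pseudomonotone on $C$ and $Q$, respectively.
- (r1) $0<\underline\beta\le\beta_k\le\alpha_k\le\overline\alpha<1/(1+\sqrt{1+L_1^2})$.
- (r2) $0<\underline\zeta\le\zeta_k\le\lambda_k\le\overline\lambda<1/(1+\sqrt{1+L_2^2})$.
- (r3) $\vartheta,\delta\in(0,1]$, $\omega,\mu\in(0,1)$ and $0<\varepsilon<1/\|A\|^2$.

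We define $T$ on all of $H_2$ because $t^k$ may leave $Q$. Put $\theta_1=\vartheta$ and $\theta_2=\varepsilon\delta$. For comparison with (3), we also consider the shared rule
$$\gamma_0=\tau_0,\qquad\gamma_{k+1}=\tau_{k+1}=\min\left\{\gamma_k,\ \omega\sqrt{\frac{\theta_1a_{1,k}^2+\theta_2a_{2,k}^2}{\theta_1b_{1,k}^2+\theta_2b_{2,k}^2}}\right\}. \tag{4}$$

**Theorem 1.** *Let $H_1,H_2$ be Euclidean, and assume (c1), (c2), (r1)–(r3) and $\Gamma\ne\emptyset$. Then $\{x^k\}$ converges to a point of $\Gamma$ in each of these cases:*

(i) *$f$ or $g$ is locally Lipschitz;*

(ii) *$f$ or $g$ is the gradient of a function that is pseudoconvex on the corresponding set $C$ or $Q$;*

(iii) *rule (3) is replaced by (4).*

**Proof.** Let $D=\{p\in\mathrm{Fix}(S):Ap\in Q\cap\mathrm{Fix}(T)\}$ and $p\in D$. Since $\mathrm{proj}_C$ is nonexpansive and $\varepsilon\|A\|^2<1$,
$$\|x^{k+1}-p\|^2\le\|u^k-p\|^2+\varepsilon\big(\|q^k-Ap\|^2-\|Au^k-Ap\|^2\big).$$
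Apply Lemmas 1 and 2 in both spaces. Then apply Lemma 3 to each rule in (3), or once to (4). This gives $c>0$ and a summable sequence $e_k\ge0$, independent of $p$, such that
$$\begin{aligned}\|x^{k+1}-p\|^2\le{}&\|x^k-p\|^2-cd_k+e_k(b_{1,k}^2+b_{2,k}^2)\\&-2\theta_1\gamma_k\langle f(y^k),y^k-p\rangle-2\theta_2\tau_k\langle g(w^k),w^k-Ap\rangle,\end{aligned} \tag{5}$$
where $d_k=\|x^k-Sx^k\|^2+\|t^k-Tt^k\|^2+a_{1,k}^2+a_{2,k}^2$.

Take $p=x^*\in\Gamma$. Both inner products are nonnegative by pseudomonotonicity. The step-sizes are bounded, so linear growth gives $b_{1,k}^2+b_{2,k}^2\le K(1+\|x^k-x^*\|^2)$ for some $K$. As $\prod(1+Ke_k)<\infty$, all the sequences of the algorithm are bounded. Summing (5) now gives $d_k\to0$ and
$$\sum_k\gamma_k\langle f(y^k),y^k-x^*\rangle<\infty,\qquad\sum_k\tau_k\langle g(w^k),w^k-Ax^*\rangle<\infty. \tag{6}$$
Uniform continuity on bounded sets gives $b_{i,k}\to0$. Thus $v^k,y^k,u^k$ differ from $x^k$ by $o(1)$, and $w^k,t^k$ differ from $Ax^k$ by $o(1)$. Every cluster point of $\{x^k\}$ therefore lies in $D$. By (5), it is enough to find one cluster point in $\Gamma$.

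For $x\in C$ we have $\langle f(v^k),x-y^k\rangle\ge\langle v^k-y^k,x-y^k\rangle/\gamma_k$. So a cluster point along which $a_{1,k}/\gamma_k\to0$ lies in $\mathrm{Sol}(C,f)$. Likewise, one along which $a_{2,k}/\tau_k\to0$ lies in $A^{-1}\mathrm{Sol}(Q,g)$. By Lemma 3, there is a cluster point of each kind.

In case (iii), Lemma 3 gives one subsequence along which both quotients tend to zero. In case (i), the step-sizes of the locally Lipschitz operator are bounded away from zero, so its quotient tends to zero along the whole sequence. In both cases some cluster point lies in $\Gamma$.

In case (ii), let $g=\nabla G$; the argument for $f$ is the same. Take a cluster point $p\in\mathrm{Sol}(C,f)$ and suppose that $Ap\notin\mathrm{Sol}(Q,g)$. Then $G(Ap)>G(Ax^*)$, so $\langle g(Ap),Ap-Ax^*\rangle>0$ by pseudoconvexity. By (6) and continuity, there is $r>0$ such that $\sum_{k\in E}\tau_k<\infty$, where $E=\{k:\|x^k-p\|\le r\}$. Hence (5) gives a summable sequence $e_k'\ge0$ with
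$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2+e_k'\qquad(k\in E).$$
Given $r'\in(0,r]$, choose $k_0$ with $\|x^{k_0}-p\|^2+\sum_{k\ge k_0}e_k'\le r'^2$. By induction, $\|x^k-p\|\le r'$ for all $k\ge k_0$. Thus $x^k\to p$, which contradicts the existence of a cluster point in $A^{-1}\mathrm{Sol}(Q,g)$. □

We next show that the two kinds of cluster points can be disjoint. For the counterexamples we take
$$C=Q=H_1=H_2,\qquad A=S=T=I. \tag{7}$$
Then $\Gamma$ is the set of common zeros of $f_1=f$ and $f_2=g$. Write
$$z^{2k}=x^k,\quad z^{2k+1}=u^k,\quad h_{2k}=\gamma_k,\quad h_{2k+1}=\tau_k,\quad \omega_1=\omega,\quad\omega_2=\mu.$$
Let $i=i(n)$ be $1$ for even $n$ and $2$ for odd $n$. The algorithm consists of the *half-steps*
$$\bar z^n=z^n-h_nf_i(z^n),\quad z^{n+1}=z^n-\theta_ih_nf_i(\bar z^n),\quad h_{n+2}=\min\left\{h_n,\frac{\omega_i\|z^n-\bar z^n\|}{\|f_i(z^n)-f_i(\bar z^n)\|}\right\}. \tag{8}$$

**Remark 1.** Multiplying $f_i$ by a positive constant and dividing its initial step-size by that constant leaves the iterates unchanged. We may therefore choose $h_0,h_1$ freely, and rescale the operators afterwards to match any prescribed $\gamma_0,\tau_0$.

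We begin with an inconsistent problem in $\mathbb R^2=\mathbb C$. Put
$$P(r)=(1-1/r)_+,\qquad\Omega(r)=c_\Omega\big(2-|\log(r/2)-2|\big)_+,$$
where $c_\Omega$ is chosen so that $\int_2^\infty\Omega(r)(r-1)^{-1}dr=\pi$. The support of $\Omega$ is $[2,2e^4]\subset[2,110]$. Since $\int\Omega(r)r^{-1}dr=4c_\Omega$, we have $c_\Omega<1$. Define
$$V_1(\xi)=\big(P(r)+\mathrm i\,\Omega(r)\big)(\xi-100),\quad r=|\xi-100|,\qquad V_2(\xi)=-V_1(-\xi).$$
These fields are Lipschitz. Their zero sets are the closed unit discs $K_1,K_2$ centred at $100$ and $-100$, and $|V_i(\xi)|\ge\mathrm{dist}(\xi,K_i)$.

They are also monotone. Indeed, for $r>1$ the symmetric part of $DV_1$ in the polar frame is
$$\begin{pmatrix}1&r\Omega'/2\\ r\Omega'/2&P\end{pmatrix},$$
and on the support of $\Omega$ we have $|r\Omega'|\le1$ and $P\ge1/2$.

Let $M\ge1$ be a Lipschitz constant of both fields that also bounds them on $\{|\xi|\le400\}$. Put
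$$t_*=\log4500,\qquad\eta=\frac{e^{-Mt_*}}{100(M+3)}.$$

**Lemma 4.** *There is an absolute constant $M_0$, and for each $\sigma\in(0,1)$ there is $s_*>0$, with the following property. Let $m\le\infty$, $|\xi_0+100|\le2$, $0<s_0\le s_*$ and $0<s_1\le\eta s_0$. Suppose that the half-steps $n<m$ satisfy, with $i=i(n)$:*

(P1) *$|\xi_{n+1}-\xi_n+s_nV_i(\xi_n)|\le\eta s_n|V_i(\xi_n)|$;*

(P2) *$0<s_{n+2}\le s_n$, with equality if $|V_i(\xi_n)|\ge1/100$;*

(P3) *if $\xi_n,\xi_{n+2},\dots,\xi_{n+2N-2}\in K_i$ and $n+2N-2<m$, then $s_{n+2N}\le2\sigma^N$.*

*Then all points satisfy $|\xi_n|\le303$, consecutive points are at most $1/100$ apart, and*
$$\sum_{n<m}\big(s_n^2|V_{i(n)}(\xi_n)|+\min\{s_n,s_{n+1}\}^2\big)\le M_0s_0. \tag{9}$$
*If $m=\infty$, both discs are visited infinitely often.*

**Proof.** Choose $s_*\le\eta$ such that $2\sigma^{1/(25Ms)}\le\eta s$ for $0<s\le s_*$. A half-step from $\{|\xi|\le400\}$ has length at most $2M\eta\le1/100$.

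Call $n$ a *starting index* if $s_{n+1}\le\eta s_n$ and $\xi_n$ is within distance $2$ of the centre of $K_{3-i(n)}$. The index $0$ is one. We follow the sequence from a starting index $n$ to the next; if the sequence ends earlier, the estimates hold up to its end. By symmetry, let $n$ be even, and put $s=s_n$.

*Travel.* Let $\Xi'=-V_1(\Xi)$ with $\Xi(0)=\xi_n$. In polar coordinates about $100$, we have $r'=-(r-1)$, and the angular velocity is $-\Omega(r)$. Initially $198\le r\le202$, and the angle is within $0.011$ of $\pi$. Hence $1.04\le r\le202$ on $[0,t_*]$ and $r(t_*)\le1.045$. The total rotation is $-\pi$, so $|\Xi(t_*)-101|<0.06$. Thus the flow arrives on the side of $K_1$ that faces away from $K_2$.

As long as the even step-size equals $s$ and the points lie in $\{|\xi|\le400\}$, two consecutive half-steps differ from an Euler step of size $s$ for $-V_1$ by at most $3\eta Ms$. The errors $E_j=|\xi_{n+2j}-\Xi(js)|$ then satisfy
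$$E_{j+1}\le(1+Ms)E_j+3\eta Ms+M^2s^2.$$
So $E_j\le(3\eta+Ms)e^{Mt_*}\le1/100$ for $j\le J=\lfloor t_*/s\rfloor$. This keeps all points in $\{|\xi|\le303\}$, and the even points at distance at least $0.03$ from $K_1$. By (P2) the even step-size remains $s$, which closes the induction. At the end, $|\xi_{n+2J}-101|\le0.08$ and $r\ge1.03$.

*Entry.* Consider the disc $|\xi-101|\le1/2$. There the unit vector $e_r=(\xi-100)/r$ makes an angle of at most $30^\circ$ with the positive real axis. Also $V_1=(r-1)_+e_r$, and $V_2$ is a positive multiple of $\xi+100$. By (P1), every nonzero displacement $d$ from this disc makes an angle of at most $32^\circ$ with $-e_r$. The new radius thus satisfies
$$r^+\le r+\langle e_r,d\rangle+|d|^2/(2r)\le r-0.8|d|.$$
Let $n'$ be the first subsequent index with $r\le0.9$. Up to $n'$ the path has length at most $(1.08-0.89)/0.8<0.24$, so it stays in the disc considered. By (P2), the odd step-size has a constant value $s'\le\eta s$ during this stage. Since $|V_2|\ge1$ there, $n'$ exists unless the sequence ends first.

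*Exchange.* When the sequence enters $K_1$, we have $r\ge0.99$. From then until $n'$ it stays in $K_1$. The even half-steps do not move it, and each odd one moves it by at most $2Ms'$. So $n'$ is even, and it is the last of at least $1/(25Ms')$ consecutive even indices with points in $K_1$. By (P3),
$$s_{n'+2}\le\eta s'=\eta s_{n'+1}.$$
As $\xi_{n'+1}=\xi_{n'}\in K_1$, the index $n'+1$ is a starting index, and $s_{n'+1}\le\eta s$.

The two stages give $\sum_{l=n}^{n'}s_l^2|V_{i(l)}(\xi_l)|\le(2Mt_*+1)s$. Summing a geometric series bounds the first part of (9). For the second part, note that $|V_{i(l)}(\xi_l)|\ge1$ for at least one of any two consecutive indices. Hence the second part is at most twice the first plus $s_0^2$. □

Now we lift the planar fields to operators with a common zero. Fix $\ell>0$ with $(400\ell)^2=\eta/2$. For $x\in\mathbb R^3$ with $x_3>0$, define $\xi(x)\in\mathbb R^2$ by $x=x_3(\ell\xi(x),1)$. Let
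$$Z=\{x:\ x_3>0,\ |\xi(x)|\le400,\ 1/2\le\|x\|\le1\}.$$

**Lemma 5.** *There are $L,h_*>0$ and monotone, positively homogeneous, $L$-Lipschitz operators $F_1,F_2$ on $\mathbb R^3$ whose only common zero is $0$, such that for $z\in Z$ and $\xi=\xi(z)$:*

(a) *$\langle F_i(z),z\rangle=0$ and $\frac\ell4|V_i(\xi)|\le\|F_i(z)\|\le\ell|V_i(\xi)|$.*

(b) *Let $a,b\in[0,1]$, $\theta\in(0,1]$ and $0<h\le h_*$. Put $\bar z=z-h(F_i(z)+az)$ and $z^+=z-\theta h(F_i(\bar z)+b\bar z)$. Then $z_3^+>0$, the move from $\xi$ to $\xi(z^+)$ satisfies (P1) with $s=\theta h$, and*
$$\|z^+\|\ge\|z\|-hb-(L+2)h^2\|F_i(z)\|. \tag{10}$$

**Proof.** For $x_3>0$ and $\xi=\xi(x)$, put
$$U_i(x)=\ell x_3\big(V_i(\xi),-\ell\langle V_i(\xi),\xi\rangle\big).$$
For a second point $x'$ with $\xi'=\xi(x')$, we have $\langle U_i(x),x'\rangle=\ell^2x_3x_3'\langle V_i(\xi),\xi'-\xi\rangle$. Hence $\langle U_i(x),x\rangle=0$ and
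$$\langle U_i(x)-U_i(x'),x-x'\rangle=\ell^2x_3x_3'\langle V_i(\xi)-V_i(\xi'),\xi-\xi'\rangle\ge0.$$
Write $\hat x=x/\|x\|$, and set
$$\chi(x)=\min\{1,(12\hat x_3-3)_+\},\qquad\Phi(x)=\tfrac12(\|x\|-2x_3)_+^2,\qquad F_i=\chi U_i+\Lambda\nabla\Phi,$$
where $\chi U_i$ is extended by zero. Both terms are positively homogeneous and Lipschitz, and $\Phi$ is convex.

Where $\hat x_3>1/3$, both terms are monotone. Where $\hat x_3\le1/3$,
$$\nabla^2\Phi=(\hat x-2e_3)(\hat x-2e_3)^\top+(1-2\hat x_3)(I-\hat x\hat x^\top).$$
This matrix is positive definite because $\langle\hat x-2e_3,\hat x\rangle=1-2\hat x_3>0$, and uniformly so by compactness. Thus $F_i$ is monotone for a large constant $\Lambda$.

We have $\langle F_i(x),x\rangle=2\Lambda\Phi(x)$. A nonzero common zero would therefore satisfy $\|x\|\le2x_3$, where $F_i=U_i$. This is impossible because $K_1\cap K_2=\emptyset$. On $Z$ we also have $F_i=U_i$, which gives (a).

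By homogeneity, $\|F_i(\bar z)-F_i(z)\|\le(L+1)h\|F_i(z)\|$. Therefore
$$z^+=\varrho z-\theta hF_i(z)+\theta h^2E,\qquad\varrho=1-\theta hb(1-ha),\quad\|E\|\le(L+2)\|F_i(z)\|.$$
Taking the inner product with $z/\|z\|$ gives (10). For small $h$ we have $z_3^+>0$ and $\xi(z^+)=\xi(z^+/\varrho)$. Taylor's formula then gives, uniformly on $Z$,
$$\xi(z^+)-\xi=-\theta h\big(V_i(\xi)+\ell^2\langle V_i(\xi),\xi\rangle\xi\big)+O\big(\theta h^2|V_i(\xi)|\big).$$
Since $\ell^2|\xi|^2\le\eta/2$, (P1) follows when $h_*$ is small. □

We can now prove the main result.

**Theorem 2.** *Let $\psi$ be a non-Lipschitz modulus. Fix any $\vartheta,\delta\in(0,1]$, $\omega,\mu,\varepsilon\in(0,1)$ and $\gamma_0,\tau_0>0$. In the setting (7), there are monotone $\psi$-continuous operators $f,g$ on $\mathbb R^3$ with $\Gamma=\{0\}$, and an initial point, such that the sequence generated by Algorithm 1 does not converge and*
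$$1/2\le\|x^k\|\le1\quad\text{for all }k.$$

**Proof.** Replacing $\psi$ by $\min\{\psi(t),\sqrt t\}$, we may assume $\psi(t)\le\sqrt t$. Choose $\kappa\in(0,1)$ with $\sigma:=\max\{\omega,\mu\}/(1-\kappa)<1$. Put $\theta=\min\{\theta_1,\theta_2\}$ and $c=\kappa\theta\ell^2/100$. By Remark 1, we may take $h_1=\eta\theta_1h_0$, where
$$h_0\le\min\{s_*,h_*\},\qquad(L+3)h_0\le\min\{\omega,\mu,\tfrac12\},\qquad(L+4)\theta^{-2}M_0h_0\le\tfrac12. \tag{11}$$
The operators will be
$$f_i=F_i+R,\qquad R(x)=\varphi(\|x\|)x.$$

Call $\varphi:[0,\infty)\to(0,1]$ a *profile* if it is continuous, piecewise linear, nondecreasing and constant on $[1,\infty)$, and if its slope is at most $1$ outside finitely many intervals $I_n$. These intervals must have distinct indices $n\ge1$ and satisfy
$$|\varphi(r)-\varphi(r')|\le2^{-n}\psi(|r-r'|)\qquad(r,r'\in I_n). \tag{12}$$
With $t=|r-r'|$, every profile satisfies
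$$|\varphi(r)-\varphi(r')|\le\min\{1,t+\psi(t)\}\le2\sqrt t. \tag{13}$$

We modify the profile along the run, without ever changing a value that has been used. Write $\xi_j=\xi(z^j)$ and $s_j=\theta_{i(j)}h_j$. Before half-step $n$, the following will hold.

- (I1) The points $z^0,\dots,z^n$ lie in $Z$. For $j<n$, we have $h_{j+2}=h_j$ if $\xi_j\notin K_{i(j)}$, and $h_{j+2}\le\sigma h_j$ otherwise. Moreover,
$$0\le\|z^j\|-\|z^{j+1}\|\le\min\{h_j,h_{j+1}\}^2+(L+4)h_j^2|V_{i(j)}(\xi_j)|. \tag{14}$$
- (I2) On $[0,\|z^n\|]$, the profile equals a constant $a\le c\min\{h_n,h_{n+1}\}^2$.
- (I3) All points $z^j,\bar z^j$ with $j<n$ have norm at least $(1-a/\kappa)\|z^{n-1}\|$.

By Lemma 5, (I1) implies (P1)–(P3) for the completed half-steps. We start with $\|z^0\|=1$, $\xi_0=-100$ and $\varphi\equiv ch_1^2$. For the induction, write $z=z^n$, $\bar z=\bar z^n$, $h=h_n$ and $i=i(n)$.

*Case 1: $\xi_n\notin K_i$.* Keep the profile. As $F_i(z)\perp z$,
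$$(1-a)\|z\|\le\|\bar z\|\le\|z\|+h^2\|F_i(z)\|^2,\qquad h\|F_i(z)\|\le\|z-\bar z\|.$$
By (I2) and (13), $b=\varphi(\|\bar z\|)$ satisfies $0\le b-a\le2h\|F_i(z)\|$. Hence
$$\|f_i(z)-f_i(\bar z)\|\le(L+b)\|z-\bar z\|+(b-a)\|z\|\le(L+3)\|z-\bar z\|.$$
By (11), the step-size is not cut. Lemma 2 with $p=0$ gives
$$\|z^{n+1}\|^2\le\|z\|^2-\tfrac34\theta h^2\|F_i(z)\|^2. \tag{15}$$
Together with (10), this proves (14) for $j=n$. Properties (I2) and (I3) persist with the same $a$.

*Case 2: $\xi_n\in K_i$.* Now $F_i$ vanishes on the ray through $z$, and $n\ge1$. By Lemma 4, $\xi_{n-1}$ is within $1/100$ of $K_i$. So the previous half-step belonged to Case 1, with $\|F_{3-i}(z^{n-1})\|\ge\ell/4$. Put $r=\|z\|$. Inequality (15) for that half-step yields
$$\|z^{n-1}\|-r\ge\theta\ell^2h_{n-1}^2/50\ge2a/\kappa.$$
Thus $r+a\le(1-a/\kappa)\|z^{n-1}\|$. The profile equals $a$ on $[0,r+a]$, and by (I3) no value on $[0,r+a)$ has been used.

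For a small $d\in(0,a)$, put $r'=(1-\theta_ih\kappa d(1-hd))r$. Redefine the profile on $[0,r+a]$ by
$$\varphi=\kappa d\ \text{ on }[0,r'],\qquad\varphi(r)=d,\qquad\varphi(r+a)=a,$$
with linear interpolation. The slope on $[r,r+a]$ is at most $1$. On $I_n=[r',r]$ the total rise is at most $d$, and the slope is at most $4/(\theta h\kappa)$, a bound independent of $d$.

Since $\psi$ is not Lipschitz, there is $t_0>0$ with $4t/(\theta h\kappa)\le2^{-n}\psi(t)$ on $[0,t_0]$. So (12) holds if $d\le2^{-n}\psi(t_0)$.

With the new profile, $\bar z=(1-hd)z$ has norm at most $r'$. Formula (8) gives
$$\|z^{n+1}\|=r',\qquad h_{n+2}=\frac{\omega_ih}{1-\kappa+\kappa hd}\in[\omega_ih,\sigma h].$$
We get (14) from $r-r'\le a$. Property (I3) holds with the new constant $\kappa d$, and so does (I2) if $d$ is small enough.

*Closing the induction.* In both cases (P1)–(P3) hold through half-step $n$. Lemma 4 gives $|\xi_{n+1}|\le303$. By (9), (11) and (14), we have $1/2\le\|z^{n+1}\|\le1$. Thus $z^{n+1}\in Z$.

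*The limit operators.* The profiles decrease pointwise to a function $\varphi\ge0$ that is nondecreasing, is constant on $[1,\infty)$, and satisfies (13). No used value has changed, so $\{z^n\}$ is the run for this $\varphi$. It stays in $Z$. It does not converge, because $\xi_n$ visits both discs infinitely often.

The operator $R$ is the gradient of the convex function $\int_0^{\|x\|}r\varphi(r)\,dr$, so $f_i$ is monotone. For $\|x'\|\le\|x\|$ and $t=\|x-x'\|$,
$$\|R(x)-R(x')\|\le t+\|x'\|\,\big|\varphi(\|x\|)-\varphi(\|x'\|)\big|\le2t+\psi(t),$$
since the middle difference vanishes when $\|x'\|\ge1$. As $t\le\psi(t)/\psi(1)$ on $[0,1]$, the operator $f_i$ is $\psi$-continuous.

Finally, if $f_i(x)=0$, then $\langle F_i(x),x\rangle+\varphi(\|x\|)\|x\|^2=0$. Both terms are nonnegative, so $R(x)=0$ and $F_i(x)=0$. Lemma 5 gives $\Gamma=\{0\}$. □

**Corollary 1.** *For moduli $\psi_1,\psi_2$, the following are equivalent.*

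(a) *Algorithm 1 converges to a solution, from every initial point, for every consistent problem (2) in Euclidean spaces that satisfies the standing assumptions and has $f$ $\psi_1$-continuous and $g$ $\psi_2$-continuous.*

(b) *The same holds for the problems with monotone $f,g$ on $\mathbb R^3$ in the setting (7).*

(c) *At least one of $\psi_1,\psi_2$ is Lipschitz.*

**Proof.** Theorem 1(i) shows that (c) implies (a), and (a) implies (b). If (c) fails, apply Theorem 2 to $\min\{\psi_1,\psi_2\}$. □

**Remark 2.** Composing $f,g$ with an orthogonal projection onto $\mathbb R^3$ gives monotone, weakly sequentially continuous examples in every Hilbert space of dimension at least three. Hence Theorem 1 and Corollary 1 of [1] become false if the Lipschitz conditions on $f$ and $g$ are both replaced by a non-Lipschitz modulus, even $t\log\log(1/t)$ near zero.

The operators in Theorem 2 are fitted to one run. The next example shows that the failure does not depend on such fitting. Write $[t]^\nu=\mathrm{sign}(t)|t|^\nu$.

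**Theorem 3.** *Let $\nu\in[1/2,1)$, and fix parameters as in Theorem 2. There are $c_1,c_2>0$ such that, in the setting (7), the monotone operators*
$$f(x,t_1,t_2)=c_1\big(F_1(x),[t_1]^\nu,0\big),\qquad g(x,t_1,t_2)=c_2\big(F_2(x),0,[t_2]^\nu\big)$$
*on $\mathbb R^3\times\mathbb R^2$ have the following property. We have $\Gamma=\{0\}$, but for all initial points in a nonempty open set, the sequence generated by Algorithm 1 is bounded, does not converge, and has norm at least $1/2$.*

**Proof.** Lemma 5 gives $\Gamma=\{0\}$. By Remark 1, take $c_1=c_2=1$ and $h_1=\eta\theta_1h_0$, with $h_0$ small. In particular, let $Lh_0\le\min\{\omega,\mu\}$. The open set is given by
$$x_3>0,\quad\tfrac34<\|x\|<1,\quad|\xi(x)+100|<2,\quad1<h_{i-1}|t_i|^{\nu-1}<2\quad(i=1,2).$$

Consider a half-step of type $i$ with step-size $h$, and put $t=t_i$ and $m=h|t|^{\nu-1}$. Half-steps of the other type change neither $h$ nor $t$. We have
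$$\bar t=(1-m)t,\qquad t^+=\big(1-\theta_im[1-m]^\nu\big)t,\qquad\big|[t]^\nu-[\bar t]^\nu\big|=\rho|t|^\nu,$$
where $\rho=1-[1-m]^\nu$.

We claim that the range $\omega_i/4\le m\le2$ is preserved. In this range $0\le\rho\le\min\{2,2m\}$. So the difference quotient of $f_i$ is at most $\max\{L,2m/h\}$, and
$$\min\{m,\omega_i/2\}\le h^+|t|^{\nu-1}\le m.$$
If $m\le1$, then $m[1-m]^\nu\le m\sqrt{1-m}\le1/2$, so $|t|/2\le|t^+|\le|t|$. If $m>1$, then $|t|\le|t^+|\le3|t|$. Since $3^{1-\nu}<2$, the claim follows in both cases. Thus, at all times,
$$(h/2)^{1/(1-\nu)}\le|t|\le(4h_0/\omega_i)^{1/(1-\nu)}\le1. \tag{16}$$

We check (P1)–(P3) while the $\mathbb R^3$-component $x$ lies in $Z$. Lemma 5 with $a=b=0$ gives (P1).

If $|V_i(\xi(x))|\ge1/100$, then $\|F_i(x)\|\ge\ell/400$. For small $h_0$, (16) then gives
$$\|f_i(z)-f_i(\bar z)\|\le Lh\|F_i(x)\|+2|t|^\nu\le\omega_i\|F_i(x)\|\le\omega_i\|z-\bar z\|/h.$$
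This proves (P2).

If $\xi(x)\in K_i$, then $F_i(x)=0$ and $h^+=h\min\{1,\omega_i/\rho\}$. Put
$$\sigma_0=\max_i\big(1-\theta_i\omega_i(1-\sqrt{\omega_i})/4\big)<1,$$
and choose $B>0$ with $3\omega_i^{B/2}\le\sigma_0$ for both $i$. If $\rho\le\sqrt{\omega_i}$, then $|t^+|\le\sigma_0|t|$. Otherwise $h^+\le\sqrt{\omega_i}\,h$ and $|t^+|\le3|t|$. In either case, $h^B|t|$ is multiplied by at most $\sigma_0$. After $N$ consecutive such half-steps of type $i$, (16) gives $(h/2)^{B+1/(1-\nu)}\le\sigma_0^N$. This is (P3), with $\sigma$ independent of $h_0$.

Lemma 2, applied to $F_i$, shows that $\|x\|$ does not increase. By (9) and (10), its total decrease is $O(h_0)$, and hence below $1/4$ for small $h_0$. By induction and Lemma 4, $x$ stays in $Z$ and $\xi(x)$ visits both discs infinitely often. The other two coordinates are bounded by (16). □

## 4. Application to Split Pseudoconvex Optimization Problems

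Section 4 of [1] treats the problem
$$x^*\in\mathrm{Fix}(S)\cap\operatorname*{arg\,min}_CF,\qquad Ax^*\in\mathrm{Fix}(T)\cap\operatorname*{arg\,min}_QG \tag{17}$$
for pseudoconvex functions with Lipschitz gradients. The cycling above cannot occur for gradients.

**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^m\to\mathbb R$ be continuously differentiable, with gradients of linear growth, and pseudoconvex on $C$ and $Q$, respectively. Assume (c1) and (r1)–(r3). If (17) has a solution, then Algorithm 1 with $f=\nabla F$ and $g=\nabla G$ converges to one.*

**Proof.** The gradients are pseudomonotone on $C$ and $Q$ [18]. By pseudoconvexity, the solutions of their variational inequalities are exactly the minimizers. Apply Theorem 1(ii). □

## 5. Concluding Remarks

In Euclidean spaces, a pair of moduli guarantees convergence of the Zhu–Liou algorithm exactly when one of them is Lipschitz. The obstruction comes from adapting the two step-sizes separately. The shared rule (4) removes it and needs no extra operator evaluations or projections.

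If $H_1$ or $H_2$ is a line, Theorem 1(ii) always applies, since a continuous pseudomonotone function on an interval has a pseudoconvex primitive. We do not settle the planar case. We also do not claim Theorem 1 in infinite dimensions, as its proof uses compactness.

## References

1. Zhu, L.-J.; Liou, Y.-C. A Tseng-type algorithm with self-adaptive techniques for solving the split problem of fixed points and pseudomonotone variational inequalities in Hilbert spaces. *Axioms* **2021**, *10*, 152.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
4. Yang, J.; Liu, H. Strong convergence result for solving monotone variational inequalities in Hilbert space. *Numer. Algorithms* **2019**, *80*, 741–752.
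5. Boţ, R.I.; Csetnek, E.R.; Vuong, P.T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *Eur. J. Oper. Res.* **2020**, *287*, 49–60.
6. Iusem, A.N. An iterative algorithm for the variational inequality problem. *Comput. Appl. Math.* **1994**, *13*, 103–114.
7. Shen, L.; Kılınç-Karzan, F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, **2026**.
8. Malitsky, Y. Golden ratio algorithms for variational inequalities. *Math. Program.* **2020**, *184*, 383–410.
9. Ou, H.; Themelis, A.; Latafat, P. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936, **2026**.
10. Sun, D.; Zhang, L.; Zhao, W. Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585, **2026**.
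11. Wang, M.; Liu, H.; Yang, J. Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349, **2025**.
12. Owolabi, A.O.-E.; Alakoya, T.O.; Mewomo, O.T. A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems. *Open Math.* **2023**, doi:10.1515/math-2022-0571.
13. Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algorithms* **2012**, *59*, 301–323.
14. Andersen, E.D.; Ye, Y. On a homogeneous algorithm for the monotone complementarity problem. *Math. Program.* **1999**, *84*, 375–399.
15. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
16. Aharoni, R.; Censor, Y. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. *Linear Algebra Appl.* **1989**, *120*, 165–175.
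17. Ishikawa, S. Fixed points by a new iteration method. *Proc. Am. Math. Soc.* **1974**, *44*, 147–150.
18. Karamardian, S. Complementarity problems over cones with monotone and pseudomonotone maps. *J. Optim. Theory Appl.* **1976**, *18*, 445–454.
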